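\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Vsn}{\hat V_{\mathrm{SNIPS}}}
\newcommand{\Vb}{\hat V_{\beta\text{-}\mathrm{IPS}}}
\newcommand{\Vopt}{\hat V_{\beta^{\star}\text{-}\mathrm{IPS}}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{A Tangent Line Shows that Additive Control Variates\\ Dominate Self-Normalisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy evaluation commonly reduces the variance of Inverse Propensity Scoring in one of two ways: by self-normalisation (SNIPS), or by an additive baseline ($\beta$-IPS).
Jeunen and Gupta recently showed that the optimal baseline asymptotically dominates SNIPS in Mean Squared Error.
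Their proof controls the random denominator of SNIPS through concentration and fourth-moment inequalities.

We give a short proof that needs neither.
The theorem only calls for a lower bound on the error of SNIPS, and such a bound holds on every sample because $z^{-2}$ lies above its tangent at $z=1$.
Taking expectations yields the full theorem, with explicit constants at every sample size and under weaker assumptions.
\end{abstract}

\section{Introduction \& Motivation}
Off-Policy Evaluation (OPE) uses the logs of a deployed search or recommender system to predict how another system would perform.
Inverse Propensity Scoring (IPS)~\cite{Horvitz1952} does so without bias, but its variance can be large.
Self-Normalised IPS (SNIPS) responds by dividing by the average importance weight~\cite{Swaminathan2015}, whereas $\beta$-IPS uses that average as an additive control variate, ideally with the variance-minimising coefficient $\beta^{\star}$~\cite{Gupta2024}.

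The two remedies have long been compared.
Hesterberg~\cite{Hesterberg1995} and Firth~\cite{Firth2011} study the importance weight as a control variate in Monte Carlo integration.
Khan and Ugander~\cite{Khan2023} show that it improves on self-normalisation in asymptotic variance, and Zhao~\cite{Zhao2026} places both estimators in a wider family of control variates.
Jeunen and Gupta~\cite{Jeunen2026} compare the actual Mean Squared Errors (MSE), and prove that $\beta^{\star}$-IPS is no worse than SNIPS up to $O(n^{-2})$.
They write SNIPS as a linear term plus a remainder, split off the event that the denominator is small, and bound the remainder with the inequalities of Hoeffding, Rosenthal and Cauchy--Schwarz.
A third-moment computation then deals with the leading part of the cross-term.

Expansions of this kind are classical for ratio estimators.
Koop~\cite{Koop1972} obtains moments of ratios from exact finite identities, and David and Sukhatme~\cite{David1974} bound the error of the usual MSE approximation.
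Branchini and Elvira~\cite{Branchini2024} expand $z^{-2}$ around the mean of the denominator, as we will, and control the remainder under a negative-moment assumption.

Our observation is that the dominance theorem does not depend on the size of any such remainder.
When the \emph{squared} error is expanded, the remainder is non-negative and can be dropped.
The device is the familiar supporting line behind Jensen's inequality; what we contribute is its use here:
\begin{enumerate}
    \item A self-contained proof of the main theorem of~\cite{Jeunen2026} from one polynomial identity, with no splitting of events, tail bounds or fourth moments (Section~\ref{sec:main}).
    \item Two by-products of the same identity, which that proof does not use: the two-sided MSE equivalence between SNIPS and a fixed baseline (Section~\ref{sec:two}), and the exact worst-case ratio between the MSEs of SNIPS and $\beta^{\star}$-IPS (Section~\ref{sec:sharp}).
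\end{enumerate}

\section{Off-Policy Evaluation, Background \& Notation}
A policy $\pi$ draws an action $a\sim\pi(\cdot\mid x)$ in a random context $x$ and receives a reward $r$.
Its value $V=V(\pi)$ is the expected reward.
We observe $n$ i.i.d.\ triples $(x_i,a_i,r_i)$ from a logging policy $\pi_0$, with importance weights $w_i=\pi(a_i\mid x_i)/\pi_0(a_i\mid x_i)\ge0$.
A bar denotes an average over the sample, and we drop the index for a generic observation.
The condition $\E[w]=1$ says that $\pi$ almost surely picks actions that $\pi_0$ supports, and so gives $\E[wr]=V$.

For a fixed baseline $\beta\in\mathbb{R}$, the two estimators are
\[
    \Vsn=\frac{\sum_{i=1}^n w_ir_i}{\sum_{i=1}^n w_i},
    \qquad
    \Vb=\beta+\frac1n\sum_{i=1}^n w_i(r_i-\beta).
\]
If all weights vanish, $\Vsn$ may be given any real value.
We judge an estimator by $\MSE(\hat V)=\E[(\hat V-V)^2]$.

Following the notation of~\cite{Jeunen2026}, we use the zero-mean variables
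\[
    U_i\triangleq w_i(r_i-V),\qquad T_i\triangleq w_i-1,
\]
and we set $\sigma^2\triangleq\E[U^2]$ and $\kappa\triangleq\E[U^2T]$.
With $D\triangleq\Vsn-V$, the definitions rearrange to
\begin{equation}\label{eq:errors}
    \bar w D=\bar U,
    \qquad
    \Vb-V=\bar U-(\beta-V)\bar T .
\end{equation}
The first identity also holds when $\bar w=0$, since both sides are then zero.

\section{Theoretical Contributions}
\subsection{A tangent line proves that $\beta^{\star}$-IPS dominates SNIPS}\label{sec:main}

\begin{theorem}[MSE comparison of Jeunen and Gupta~\cite{Jeunen2026}, in finite-sample form]\label{thm:main}
Suppose that the logged data are i.i.d., and that for finite constants $R$ and $W$:
\begin{enumerate}
    \item $|r|\le R$;
    \item $0\le w\le W$;
    \item $\E[w]=1$.
\end{enumerate}
Let $\beta^{\star}$ minimise $\MSE(\Vb)$ over $\beta\in\mathbb{R}$, and put $g\triangleq(\beta^{\star}-V)^2\,\Var(w)\ge0$.
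Then, for every $n\ge1$,
\begin{equation}\label{eq:main}
    \MSE(\Vopt)\le\MSE(\Vsn)-\frac{g}{n}+\frac{2\kappa}{n^2}.
\end{equation}
In particular, $\MSE(\Vopt)\le\MSE(\Vsn)+O(n^{-2})$.
If $\beta^{\star}\ne V$ and $\Var(w)>0$, then $\MSE(\Vopt)<\MSE(\Vsn)$ for all $n>2\kappa/g$.
\end{theorem}

\begin{proof}
Since $U$ and $T$ are bounded, $\sigma^2$ and $\kappa$ are finite.

\step{Step 1: The tangent line.}
For every $z\ge0$,
\begin{equation}\label{eq:tangent}
    1-z^2(3-2z)=(z-1)^2(2z+1)\ge0 .
\end{equation}
Set $z=\bar w=1+\bar T$ and multiply by $D^2$.
As $\bar wD=\bar U$, every sample satisfies
\[
    D^2\ge\bar U^2-2\,\bar U^2\bar T .
\]

\step{Step 2: Taking expectations.}
We have $\E[\bar U^2]=\sigma^2/n$ and $\E[\bar U^2\bar T]=n^{-3}\sum_{i,j,k}\E[U_iU_jT_k]$.
Unless $i=j=k$, some index occurs exactly once; its factor has mean zero and is independent of the others, so the term vanishes.
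The remaining $n$ terms each equal $\kappa$, and therefore
\begin{equation}\label{eq:lower}
    \MSE(\Vsn)\ge\frac{\sigma^2}{n}-\frac{2\kappa}{n^2}.
\end{equation}

\step{Step 3: The optimal baseline.}
By~\eqref{eq:errors}, $n\,\MSE(\Vb)=\E[(U-(\beta-V)T)^2]$.
This is a quadratic in $\beta$ with leading coefficient $\Var(w)$, and is constant if $\Var(w)=0$.
It is minimal at $\beta^{\star}$ and equals $\sigma^2$ at $V$, so $\sigma^2=n\,\MSE(\Vopt)+g$.
Substituting into~\eqref{eq:lower} gives~\eqref{eq:main}.
The last two claims follow because $g$ and $\kappa$ do not depend on $n$.
\end{proof}

The index count in Step~2 and the variance gap in Step~3 are standard, and both also appear in~\cite{Jeunen2026}.
Step~1 replaces the whole analysis of the remainder there, including the approximation $1/\bar w\approx1$ in the cross-term.

Boundedness served only to make the products in Steps~2 and~3 integrable.
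The proof is thus unchanged if we replace Assumptions~1 and~2 by $w\ge0$, $\E[w^2]<\infty$ and $\E[U^2(1+w)]<\infty$, allowing $\MSE(\Vsn)=\infty$.
For bounded rewards, $\E[w^3]<\infty$ is enough.

\subsection{SNIPS matches the baseline $\beta=V$ up to $O(n^{-2})$}\label{sec:two}
On the way to their theorem, Jeunen and Gupta state that the MSE of SNIPS is within $O(n^{-2})$ of $\sigma^2/n$, the MSE of $\beta$-IPS at $\beta=V$.
We needed only the lower half~\eqref{eq:lower} of that statement.
The upper half follows by keeping the term that we dropped.

\begin{proposition}[Two-sided MSE expansion]\label{prop:two}
Under the assumptions of Theorem~\ref{thm:main}, let $\Vsn$ take a value in $[-R,R]$ when all weights vanish.
Then, for every $n\ge1$,
\[
    0\le\MSE(\Vsn)-\frac{\sigma^2}{n}+\frac{2\kappa}{n^2}\le\frac{108R^2W^4}{n^2}.
\]
\end{proposition}

\begin{proof}
By the identity in~\eqref{eq:tangent} and Step~2, the middle expression equals $\E[D^2\bar T^2(2\bar w+1)]$.
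Both $\Vsn$ and $V$ lie in $[-R,R]$, so $|D|\le2R$.
Since $7z^2+2(z-1)^2-(2z+1)=(3z-1)^2\ge0$, we obtain
\[
    D^2\bar T^2(2\bar w+1)\le D^2\bar T^2\bigl(7\bar w^2+2\bar T^2\bigr)\le7\,\bar U^2\bar T^2+8R^2\,\bar T^4 .
\]
Expand $\E[\bar U^2\bar T^2]$ and $\E[\bar T^4]$ as sums over four indices.
A term vanishes if some index occurs exactly once, which leaves at most $3n^2$ terms in each sum.
As $W\ge\E[w]=1$, we have $|T|\le W$ and $|U|\le2RW$.
Hence $\E[\bar U^2\bar T^2]\le12R^2W^4/n^2$ and $\E[\bar T^4]\le3W^4/n^2$, and $7\cdot12+8\cdot3=108$.
\end{proof}

\subsection{The tangent-line bound is sharp}\label{sec:sharp}
Moving the point of tangency determines exactly how much SNIPS can gain over $\beta^{\star}$-IPS at a given sample size.
The same example shows that the second-order term in Theorem~\ref{thm:main} is necessary.

\begin{proposition}[Worst-case MSE ratio]\label{prop:sharp}
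Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:ratio}
    \MSE(\Vsn)\ge\Bigl(\frac{n}{n+W-1}\Bigr)^{2}\MSE(\Vopt),
\end{equation}
and this factor is the best possible for every $n\ge1$ and $W>1$.
Furthermore, there is a fixed problem for which $\MSE(\Vopt)\ge\MSE(\Vsn)+\frac{2}{5n^2}$ for all $n\ge7$.
\end{proposition}

\begin{proof}
Put $m\triangleq(n+W-1)/n$.

\step{Step 1: The bound.}
From $T\le W-1$ we get $\kappa\le(W-1)\sigma^2$, so $\E[\bar U^2\bar w]=\sigma^2/n+\kappa/n^2\le m\sigma^2/n$.
Using~\eqref{eq:tangent} at $z=\bar w/m$ and multiplying by $D^2$ gives
\[
    \E[D^2]\ge\frac{3\,\E[\bar U^2]}{m^2}-\frac{2\,\E[\bar U^2\bar w]}{m^3}\ge\frac{\sigma^2}{nm^2}\ge\frac{\MSE(\Vopt)}{m^2}.
\]

\step{Step 2: An extremal family.}
Take one context and two actions, with $\pi_0=(p,1-p)$ and $\pi=(pW,1-pW)$ for some $0<p<1/W$.
The weights are $W$ and $b\triangleq(1-pW)/(1-p)\in(0,1)$.
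Let the first action pay $\pm1$ with equal probability, and let the second pay $0$.
Then $V=0$ and $\E[UT]=0$, so $\beta^{\star}=0$ and $\MSE(\Vopt)=pW^2/n$.
Given the actions, the rewards are independent with mean zero, so $\MSE(\Vsn)=\sum_i\E[w_i^2r_i^2/(n\bar w)^2]$.
These $n$ terms are equal, and conditioning on $a_1$ yields
\[
    \frac{\MSE(\Vsn)}{\MSE(\Vopt)}=\E[Y^{-2}],
    \qquad
    Y\triangleq\frac{W+w_2+\dots+w_n}{n}.
\]
We have $Y\ge(W+(n-1)b)/n$, and this lower bound tends to $m$ as $p\to0$.
The factor $m^{-2}$ in~\eqref{eq:ratio} therefore cannot be increased.

\step{Step 3: A fixed member of the family.}
Choose $W=2$ and $p=1/10$, so that $b=8/9$, $\Var(w)=1/9$ and $\MSE(\Vopt)=2/(5n)$.
Since $Y\ge8/9$, we have $(2Y+1)/Y^2\le4$, and the identity in~\eqref{eq:tangent} gives $Y^{-2}\le3-2Y+4(Y-1)^2$.
Here $\E[Y]=1+1/n$ and $\E[(Y-1)^2]=(n+8)/(9n^2)$.
For $n\ge7$ it follows that
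\[
    \E[Y^{-2}]\le1-\frac2n+\frac{4(n+8)}{9n^2}\le1-\frac1n ,
\]
and multiplying by $2/(5n)$ proves the last claim.
\end{proof}

\subsection{Discussion \& Practical Takeaway}
Theorem~\ref{thm:main} says how much data is enough.
Because $\E[w^2]\le W$, we have $\kappa\le(W-1)\sigma^2\le4R^2W(W-1)$.
The first of these inequalities has a simple reading: if the optimal baseline removes a fraction $\rho=g/\sigma^2>0$ of the asymptotic variance of SNIPS, then it has strictly smaller MSE as soon as
\[
    n>\frac{2(W-1)}{\rho}.
\]
With weights of at most $100$ and a $5\%$ reduction, for example, $4{,}000$ observations suffice.

The ranking result of~\cite{Jeunen2026} is the same comparison made at each position of a ranked list.
Applying Theorem~\ref{thm:main} to the weights and rewards at one position recovers it, now with an explicit threshold.

As in the original theorem, $\beta^{\star}$ is the population optimum.
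Our finite-sample bounds do not cover a baseline that is estimated from the same logs.

\section{Conclusions \& Outlook}
The dominance of $\beta^{\star}$-IPS over SNIPS follows from the convexity of $z^{-2}$.
One tangent line bounds the squared error of SNIPS from below by a cubic in sample averages, whose expectation can be computed exactly.
Small denominators need no separate treatment, and the argument also gives the sample size beyond which dominance is strict and the largest factor by which it can fail.
A natural next question is whether an equally direct argument covers an estimated baseline, where an upper bound on the cost of estimation is needed as well.

\end{document}
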